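\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{remark}{Remark}
\newcommand{\VMO}{\mathrm{VMO}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\begin{frontmatter}

\title{Circulant preconditioners for functions of Hermitian Toeplitz matrices: necessary and sufficient conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $A_n$ be the Toeplitz matrix generated by a bounded real function $f$ with positive essential infimum, and let $T_n$ be its superoptimal circulant preconditioner. Hon showed that $h(T_n)-h(A_n)$ is a matrix of bounded rank plus a matrix of small norm when $f$ is in the Wiener class and $h$ is analytic on a large enough disc. We determine all pairs $(f,h)$, with $h$ continuous on $[f_{\min},f_{\max}]$, for which this decomposition holds: $h$ must be constant on every interval across which $f$ jumps, in a measure-theoretic sense. When this fails, no other circulant gives such a decomposition. For nonconstant analytic $h$ the condition says that $f$ has vanishing mean oscillation. We also show that the bounded inverse assumption used to deduce clustering around $\pm1$ forces $h(A_n)$ to be definite. We prove clustering without it when $f$ has vanishing mean oscillation and the zeros of $h$ are finitely many smooth zeros of finite order at regular values of $f$. For smooth $f$ and $h$ such that $h\circ f$ has only zeros of finite order, we give a necessary and sufficient condition for clustering.
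\end{abstract}

\end{frontmatter}

\section{Introduction}

The optimal circulant $c(A_n)$ of T.~Chan \cite{TChan} and the superoptimal circulant $T_n$ of Tyrtyshnikov \cite{Tyr92} were proposed as preconditioners for functions of matrices by Jin, Zhao, and Tam \cite{JZT} and by Bai, Jin, and Yao \cite{BJY}. Hon \cite{Hon} analysed the second proposal for a Toeplitz matrix $A_n$ generated by a positive function $f$ in the Wiener class. His main theorem assumes that $h$ is analytic on a disc $|z|<r$ with $r>f_{\max}^2/f_{\min}$. It states that for every $\epsilon>0$ and all large $n$,
\begin{equation}\label{eq:main}
h(T_n)-h(A_n)=R_n+E_n,\qquad \rank(R_n)\le M,\qquad \|E_n\|_2\le\epsilon,
\end{equation}
with $M$ independent of $n$. If $\|h(T_n)^{-1}\|_2$ is uniformly bounded, he deduces that the spectra of $|h(T_n)|^{-1}h(A_n)$ are clustered around $\pm1$.

The case $h(z)=z$ is due to R.~Chan, Jin, and Yeung \cite{CJY}; see \cite{DS} for a further comparison of $T_n$ with $c(A_n)$. For $c(A_n)$, clustering holds when $f$ is positive and continuous \cite{CY} and fails when $f$ is piecewise continuous with a jump \cite{YC}. The positive result was extended to analytic $h$ in \cite{Hon18}. For functions of Toeplitz matrices with merely bounded $f$, asymptotic distribution results are available \cite{FBS}, but these allow $o(n)$ outliers. We know of no earlier condition that is both necessary and sufficient for \eqref{eq:main}, even for $h(z)=z$.

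Our main result, Theorem \ref{thm:main}, gives such a condition for all bounded $f$ with $f_{\min}>0$ and all $h$ continuous on $[f_{\min},f_{\max}]$. Namely, \eqref{eq:main} holds if and only if $h$ is constant on every jump interval of $f$ (Definition \ref{def:jump}). Otherwise it fails with any circulant in place of $h(T_n)$. In particular, \eqref{eq:main} holds for every continuous $h$ when $f$ has vanishing mean oscillation, and this class of symbols cannot be enlarged for any nonconstant analytic $h$. For Lipschitz $h$ and $f$ in the Besov class $B_p^{1/p}$, $1<p<\infty$, we also obtain $M=\mathcal O(\epsilon^{-p})$.

We then consider indefinite $h(A_n)$, the case for which absolute value preconditioners and MINRES are intended. Corollary \ref{cor:bounded} shows that the bounded inverse assumption of \cite{Hon} excludes this case. In Section \ref{sec:indef} we prove clustering around $\pm1$ without that assumption, when $f$ has vanishing mean oscillation and $h$ has finitely many zeros, each smooth, of finite order, and a regular value of $f$. For smooth $f$ and $h$ with zeros of finite order, we decide exactly which critical values may also be zeros of $h$. Earlier work on circulants with unbounded inverses concerns Toeplitz systems themselves \cite{Tyr95}. For indefinite ones it gives $\mathcal O(\log n)$ outliers \cite{CPS} or essentially bounded singular values \cite{NP}, with other preconditioners and hypotheses.

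\section{Preliminary results on Toeplitz matrices}

We identify $[-\pi,\pi)$ with the unit circle. For $\varphi\in L^\infty$ with Fourier coefficients $\hat\varphi_k$, put
\[
A_n(\varphi)=[\hat\varphi_{j-k}]_{j,k=0}^{n-1},\qquad A_\infty(\varphi)=[\hat\varphi_{j-k}]_{j,k\ge0},\qquad H(\varphi)=[\hat\varphi_{j+k+1}]_{j,k\ge0}.
\]
\emph{Throughout, $f\in L^\infty$ is real, with essential infimum $f_{\min}>0$ and essential supremum $f_{\max}$.} We write $J=[f_{\min},f_{\max}]$, $a_k=\hat f_k$, $A_n=A_n(f)$, and $A_\infty=A_\infty(f)$. The singular values of $X$ are $s_1(X)\ge s_2(X)\ge\cdots$, padded with zeros, and $\|X\|_2=s_1(X)$.

Let $x_j=2\pi j/n$ and $\mathbf u_j=n^{-1/2}(e^{-\mathbf ikx_j})_{k=0}^{n-1}$. The circulants are the matrices that are diagonal in the basis $(\mathbf u_j)$. The circulant $c(X)$ nearest to $X$ in the Frobenius norm has eigenvalues $\mathbf u_j^*X\mathbf u_j$. Since the cyclic down-shift $Z$ has the distinct eigenvalues $e^{\mathbf ix_j}$,
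\begin{equation}\label{eq:avg}
c(X)=\frac1n\sum_{m=0}^{n-1}Z^mXZ^{-m}.
\end{equation}
The eigenvalues of $c(A_n(\varphi))$ are the values at $x_j$ of the Fej\'er mean
\[
\sigma_n\varphi(x)=\frac1{2\pi}\int_{-\pi}^{\pi}\varphi(x-y)\frac{\sin^2(ny/2)}{n\sin^2(y/2)}\,dy .
\]
The superoptimal circulant minimises $\|I_n-C^{-1}A_n\|_F$ over nonsingular circulants $C$, and equals $T_n=c(A_n^2)c(A_n)^{-1}$ \cite{Tyr92}. Denote its eigenvalues by $\tau_j$. Since $(\mathbf u_j^*A_n\mathbf u_j)^2\le \mathbf u_j^*A_n^2\mathbf u_j\le\mathbf u_j^*A_n(f^2)\mathbf u_j$, we have
\begin{equation}\label{eq:sandwich}
f_{\min}\le\sigma_nf(x_j)\le\tau_j\le\frac{\sigma_n(f^2)(x_j)}{\sigma_nf(x_j)}\le f_{\max}.
\end{equation}
Thus $h(A_n)$, $h(c(A_n))$, and $h(T_n)$ are defined for every $h\in C(J)$. Also $h(A_n)$, padded with zeros, converges strongly to $h(A_\infty)$. This is clear for polynomials and follows in general by uniform approximation.

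\begin{definition}
For sequences of $n\times n$ matrices, write $X_n\approx Y_n$ if for every $\epsilon>0$ there is $M$ such that, for all large $n$, $X_n-Y_n$ is a matrix of rank at most $M$ plus a matrix of norm at most $\epsilon$. Equivalently, $\sup_ns_k(X_n-Y_n)\to0$ as $k\to\infty$.

A sequence has \emph{clustered spectra around $\pm1$} if for every $\epsilon>0$ the number of eigenvalues at distance more than $\epsilon$ from $\{-1,1\}$ is bounded in $n$.
\end{definition}

\begin{lemma}\label{lem:calc}
The relation $\approx$ respects sums and adjoints, and the following hold.
\begin{enumerate}
\item[(a)] If $X_n\approx X_n'$ and $Y_n\approx Y_n'$, with $X_n'$ and $Y_n'$ uniformly bounded, then $X_nY_n\approx X_n'Y_n'$.
\item[(b)] If $X_n\approx Y_n$ are Hermitian with spectra in $J$ and $h\in C(J)$, then $h(X_n)\approx h(Y_n)$.
\item[(c)] Let $X_n\approx Y_n$ be Hermitian and $\epsilon>0$. The number of eigenvalues of $X_n$ in an interval exceeds the number of eigenvalues of $Y_n$ in its closed $\epsilon$-neighbourhood by at most a constant independent of $n$.
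\item[(d)] Let $X_n\approx0$ and let $K$ be a bounded operator on $\ell^2$. If every leading section of $K$ is a limit of submatrices of the $X_n$, with rows and columns taken in any order, then $K$ is compact.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), multiply out the decompositions. Part (b) follows from (a) and polynomial approximation. Part (c) follows from Weyl's inequalities, since spectral truncation makes both terms of the decomposition Hermitian. In (d) we have $s_k(K)\le\sup_ns_k(X_n)\to0$.
\end{proof}

A function $g$ has \emph{vanishing mean oscillation}, written $g\in\VMO$, if $|\Gamma|^{-1}\int_\Gamma|g-g_\Gamma|\to0$ uniformly over arcs $\Gamma$ as $|\Gamma|\to0$. Here $g_\Gamma$ is the mean of $g$ on $\Gamma$. We use the following classical results.

\begin{theorem}[\cite{BS,Peller,Sarason}]\label{thm:classical}
Let $g,\varphi\in L^\infty$ be real.
\begin{enumerate}
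\item[(a)] (Hartman, Sarason) $H(g)$ is compact if and only if $g\in\VMO$. In that case $\|(g-g(z))k_z\|_{L^2}\to0$ as $|z|\to1$, where $g(z)$ is the Poisson integral of $g$ and $k_z(x)=(1-|z|^2)^{1/2}/(1-\bar ze^{\mathbf ix})$.
\item[(b)] (Widom) $A_n(g\varphi)-A_n(g)A_n(\varphi)$ is the leading $n\times n$ section of $H(g)H(\varphi)^*$, plus that of $H(g)^*H(\varphi)$ with rows and columns reversed.
\item[(c)] (Hartman, Wintner) The spectrum and the essential spectrum of $A_\infty$ equal $J$.
\end{enumerate}
\end{theorem}

By (a) and (b), $A_n(g)A_n(\varphi)\approx A_n(g\varphi)$ if either factor is in $\VMO$. The difference has bounded rank if either factor is a trigonometric polynomial. The next lemma shows that $H(g)$ also controls the error of the optimal circulant.

\begin{lemma}\label{lem:hankel}
Let $g\in L^\infty$ be real. In every Ky Fan norm and every Schatten norm,
\[
\|A_n(g)-c(A_n(g))\|\le4\|H(g)\|.
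\]
In particular, $A_n(g)\approx c(A_n(g))$ if $g\in\VMO$.
\end{lemma}

\begin{proof}
Splitting the indices into $[0,m)$ and $[m,n)$ gives
\[
A_n(g)-Z^mA_n(g)Z^{-m}=\begin{bmatrix}0&X^*\\X&0\end{bmatrix},\qquad X=[\hat g_{j-k}-\hat g_{j-k-n}]_{j\ge m>k}.
\]
We have $j-k=(j-m)+(m-1-k)+1$ and $n+k-j=(n-1-j)+k+1$. Hence, up to reversals of rows or columns, the two terms of $X$ are submatrices of $H(g)$ and of its complex conjugate. The block matrix therefore has norm at most $4\|H(g)\|$, and we average using \eqref{eq:avg}. In particular, $s_k(A_n(g)-c(A_n(g)))\le\frac4k\sum_{i\le k}s_i(H(g))$, which tends to zero if $H(g)$ is compact.
\end{proof}

\section{Main results}

We first define the intervals that obstruct \eqref{eq:main} and prove two lemmas about them.

\begin{definition}\label{def:jump}
An interval $[\alpha,\beta]$, $\alpha<\beta$, is a \emph{jump interval} of $f$ if there are $\delta>0$ and arcs $\Gamma_m$ with $0<|\Gamma_m|\to0$ such that
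\[
|\Gamma_m\cap\{f\le\alpha\}|\ge\delta|\Gamma_m|\qquad\text{and}\qquad|\Gamma_m\cap\{f\ge\beta\}|\ge\delta|\Gamma_m|.
\]
\end{definition}

If $f$ is piecewise continuous, these are the intervals lying between the two one-sided limits at a discontinuity.

\begin{lemma}\label{lem:vmo}
If $h\in C(J)$ is constant on every jump interval of $f$, then $h\circ f\in\VMO$. Moreover, $f\in\VMO$ if and only if $f$ has no jump interval.
\end{lemma}

\begin{proof}
Suppose that the mean oscillation of $h\circ f$ is at least $\delta>0$ on arcs $\Gamma_m$ with $|\Gamma_m|\to0$. Along a subsequence, the distributions of $f$ under normalised Lebesgue measure on $\Gamma_m$ converge weakly to a probability measure $\nu$ on $J$. Then $\int|h-\int h\,d\nu|\,d\nu\ge\delta$, so $h(s)\ne h(t)$ for some $s<t$ in $\supp\nu$. Choose $s<\alpha<\beta<t$ with $h(\alpha)\ne h(\beta)$. The open sets $(-\infty,\alpha)$ and $(\beta,\infty)$ have positive $\nu$-measure, so $[\alpha,\beta]$ is a jump interval. This is a contradiction.

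Taking $h(t)=t$ shows that $f\in\VMO$ if there is no jump interval. Conversely, on the arcs of Definition \ref{def:jump} the mean oscillation of $f$ is at least $\delta(\beta-\alpha)$.
\end{proof}

Identify $\ell^2$ with the Hardy space $H^2\subset L^2(dx/2\pi)$, in which $k_z$ is a unit vector. Let $\mu_z$ be the spectral measure of $A_\infty$ at $k_z$. The resolvent formula in the next proof is classical in the spectral theory of Toeplitz operators; see \cite{Rosenblum}.

\begin{lemma}\label{lem:support}
If $[\alpha,\beta]$ is a jump interval of $f$, there are points $z_m$ with $|z_m|\to1$ such that $\mu_{z_m}$ converges weakly to a measure $\mu$ with $[\alpha,\beta]\subset\supp\mu$.
\end{lemma}

\begin{proof}
Let $\nu_z$ be the distribution of $f$ under the Poisson measure $|k_z|^2dx/2\pi$. For $\lambda<f_{\min}$, write $f-\lambda=|w|^2$ with $w$ outer, so that $w,1/w\in H^\infty$. Then $(A_\infty-\lambda)^{-1}=A_\infty(1/w)A_\infty(1/w)^*$ and $A_\infty(1/w)^*k_z=k_z/\overline{w(z)}$. Hence
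\begin{equation}\label{eq:resolvent}
\int\frac{d\mu_z(t)}{t-\lambda}=|w(z)|^{-2}=\exp\Big(-\int\log(t-\lambda)\,d\nu_z(t)\Big).
\end{equation}

Let $y_m$ be the centre of $\Gamma_m$ and put $z_m=(1-|\Gamma_m|)e^{\mathbf iy_m}$. Then $|k_{z_m}|^2\ge4/(9|\Gamma_m|)$ on $\Gamma_m$. Pass to a subsequence with $\mu_{z_m}\to\mu$ and $\nu_{z_m}\to\nu$ weakly. Both closed sets $[f_{\min},\alpha]$ and $[\beta,f_{\max}]$ have positive $\nu$-measure. Identity \eqref{eq:resolvent} passes to $\mu$ and $\nu$, and extends analytically to $\operatorname{Im}\lambda>0$ with the principal logarithm. Call the common value $G(\lambda)$.

Fix $y\in(\alpha,\beta)$ and let $\eta\downarrow0$. The exponential formula gives
\begin{gather*}
|G(y+\mathbf i\eta)|\ge(f_{\max}-f_{\min}+\eta)^{-1},\\
\arg G(y+\mathbf i\eta)\to\pi\nu((-\infty,y))+\tfrac\pi2\nu(\{y\})\in(0,\pi).
\end{gather*}
So $\operatorname{Im}G(y+\mathbf i\eta)=\int\eta\,((t-y)^2+\eta^2)^{-1}d\mu(t)$ does not tend to zero, and $y\in\supp\mu$.
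\end{proof}

We can now prove the main theorem. The sufficiency part uses a $C^*$-algebra of matrix sequences, a standard tool for finite sections \cite{BS}. Positive maps were applied to optimal preconditioners in \cite{KNS}.

\begin{theorem}\label{thm:main}
Let $f\in L^\infty$ be real with $f_{\min}>0$, and let $h:J\to\mathbb C$ be continuous. The following are equivalent.
\begin{enumerate}
\item[(i)] For every $\epsilon>0$ there are $N$ and $M$ such that for all $n>N$,
\[
h(T_n)-h(A_n)=R_n+E_n,\qquad\rank(R_n)\le M,\qquad\|E_n\|_2\le\epsilon.
\]
\item[(ii)] $h(c(A_n))\approx h(A_n)$.
\item[(iii)] $C_n\approx h(A_n)$ for some sequence of circulant matrices $C_n$.
\item[(iv)] $h$ is constant on every jump interval of $f$.
\end{enumerate}
\end{theorem}

\begin{proof}
Each of (i) and (ii) implies (iii), because functions of circulants are circulants.

\emph{(iii) implies (iv).} Taking Hermitian and skew-Hermitian parts, we may assume that $h$ is real and $C_n$ is Hermitian. By Lemma \ref{lem:calc}(c), only boundedly many eigenvalues of $C_n$ exceed $\|h\|_\infty+1$ in modulus. Replacing them by zero, we may assume that $C_n$ is uniformly bounded.

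Write $C_n=[g^{(n)}_{j-k}]$, with subscripts modulo $n$. Along a subsequence, $g_k^{(n)}$ converges for every $k\in\mathbb Z$. The limits are the entries of a bounded Hermitian Toeplitz operator, so they are the Fourier coefficients of a real $g\in L^\infty$. Lemma \ref{lem:calc}(d), applied to the upper left corner of $C_n-h(A_n)$, shows that
\[
K=h(A_\infty)-A_\infty(g)\quad\text{is compact.}
\]
Now consider the upper right corner. For fixed $j$ and $k$, the $(j,n-1-k)$ entry of $C_n$ is $g^{(n)}_{j+k+1}$, which tends to $\hat g_{j+k+1}$. The same entry of $h(A_n)$ is $\langle\mathbf e_{n-1-k},h(A_n)\mathbf e_j\rangle$. It tends to zero because $h(A_n)\mathbf e_j$ converges in $\ell^2$. Hence $H(g)$ is compact by Lemma \ref{lem:calc}(d), and $g\in\VMO$.

Since $k_z\to0$ weakly as $|z|\to1$, Theorem \ref{thm:classical}(a) gives
\begin{align*}
\Big(\int|h-g(z)|^2d\mu_z\Big)^{1/2}&=\|(h(A_\infty)-g(z))k_z\|\\
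&\le\|Kk_z\|+\|(g-g(z))k_z\|_{L^2}\to0 .
\end{align*}
Given a jump interval $[\alpha,\beta]$, take $z_m$ and $\mu$ from Lemma \ref{lem:support}, and pass to a subsequence with $g(z_m)\to\omega$. Then $\int|h-\omega|^2d\mu=0$, so $h=\omega$ on $[\alpha,\beta]$.

\emph{(iv) implies (i) and (ii).} The bounded matrix sequences form a $C^*$-algebra, in which those with $X_n\approx0$ form a proper closed ideal. Write $[X_n]$ for a class in the quotient $\mathcal Q$. The classes of bounded circulant sequences form a commutative $C^*$-subalgebra $\mathcal C$. Put $\mathbf a=[A_n]$, $\mathbf c=[c(A_n)]$, and $\mathbf t=[T_n]$. We must show that $h$ belongs to
\[
\mathcal E=\{\varphi\in C(J):\varphi(\mathbf a)=\varphi(\mathbf c)=\varphi(\mathbf t)\},
\]
which is a closed unital self-adjoint subalgebra of $C(J)$. Define positive unital linear maps on $C(J)$ by
\[
\Phi(\varphi)=[A_n(\varphi\circ f)],\qquad\Psi(\varphi)=[c(A_n(\varphi\circ f))].
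\]

Assume first that $h$ is real and nondecreasing. By Lemma \ref{lem:vmo}, $h\circ f$ and $h^2\circ f$ are in $\VMO$. By Theorem \ref{thm:classical} and Lemma \ref{lem:hankel}, the element $\mathbf b=\Phi(h)$ satisfies
\[
\mathbf{ab}=\mathbf{ba},\qquad\mathbf b=\Psi(h),\qquad\mathbf b^2=\Phi(h^2)=\Psi(h^2).
\]
We use the following fact twice. If a probability measure $\nu$ on $J$ satisfies $\int h^2d\nu=(\int h\,d\nu)^2$, then $h=\int h\,d\nu$ on $\supp\nu$. By monotonicity the same holds on the convex hull of $\supp\nu$.

Let $\chi$ be a character of the commutative unital $C^*$-algebra generated by $\mathbf a$ and $\mathbf b$, extended to a state on $\mathcal Q$. Then $\chi\circ\Phi$ is integration against a probability measure $\nu$, with
\[
\int h\,d\nu=\chi(\mathbf b),\qquad\int h^2d\nu=\chi(\mathbf b)^2,\qquad\int t\,d\nu=\chi(\mathbf a).
\]
Thus $h(\chi(\mathbf a))=\chi(\mathbf b)$ for every $\chi$, which means that $h(\mathbf a)=\mathbf b$.

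Next let $\chi$ be a character of $\mathcal C$, and let $\nu$ represent $\chi\circ\Psi$. Again $\int h\,d\nu=\chi(\mathbf b)$ and $\int h^2d\nu=\chi(\mathbf b)^2$. By \eqref{eq:sandwich},
\[
\int t\,d\nu=\chi(\mathbf c)\le\chi(\mathbf t)\le\frac{\int t^2d\nu}{\int t\,d\nu}.
\]
Both ends lie in the convex hull of $\supp\nu$. Hence $h(\mathbf c)=h(\mathbf t)=\mathbf b$, and $h\in\mathcal E$.

Finally, let $h$ be any function satisfying (iv). If $s<t$ and $h(s)\ne h(t)$, define
\[
h_s(y)=\max\{|h(u)-h(s)|:s\le u\le\max(s,y)\}.
\]
This function is continuous and nondecreasing, and it is constant on every interval on which $h$ is constant. So $h_s\in\mathcal E$, and $h_s(s)=0<h_s(t)$. Thus $\mathcal E$ separates any two points that $h$ separates. The Stone--Weierstrass theorem, applied after identifying the points that $\mathcal E$ does not separate, gives $h\in\mathcal E$.
\end{proof}

Together with Lemma \ref{lem:vmo}, this gives the following.

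\begin{corollary}\label{cor:vmo}
Let $f\in L^\infty$ be real with $f_{\min}>0$. If $f\in\VMO$, then \eqref{eq:main} holds for every $h\in C(J)$. If $h\in C(J)$ is constant on no interval of positive length, for instance if $h$ is analytic and nonconstant, then \eqref{eq:main} holds if and only if $f\in\VMO$.
\end{corollary}

We next determine what can be achieved by circulants with uniformly bounded inverses.

\begin{corollary}\label{cor:bounded}
Let $f\in L^\infty$ be real with $f_{\min}>0$, and let $h\in C(J)$ be real. The following are equivalent.
\begin{enumerate}
\item[(i)] There are Hermitian positive definite circulants $P_n$ with $\sup_n\|P_n^{-1}\|_2<\infty$ such that $P_n^{-1}h(A_n)$ has clustered spectra around $\pm1$.
\item[(ii)] The matrices $P_n=|h(T_n)|$ have these properties.
\item[(iii)] $h$ has no zero in $J$ and is constant on every jump interval of $f$.
\end{enumerate}
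\end{corollary}

\begin{proof}
Assume (iii), say with $h>0$. Then $h(T_n)^{-1}$ is uniformly bounded by \eqref{eq:sandwich}. Theorem \ref{thm:main} gives $h(T_n)^{-1/2}h(A_n)h(T_n)^{-1/2}\approx I_n$. This proves (ii), which implies (i).

Assume (i), and put $Y_n=P_n^{-1/2}h(A_n)P_n^{-1/2}$. Since $s_k(Y_n)\le\|P_n^{-1}\|_2\,s_k(h(A_n))$, there is $\eta>0$ such that only boundedly many singular values of $h(A_n)$ are below $\eta$. With $\psi=\max(\eta-|h|,0)$, the matrices $\psi(A_n)$ have bounded rank. Their strong limit $\psi(A_\infty)$ has finite rank, so $\psi=0$ on $J$ by Theorem \ref{thm:classical}(c).

Thus $h$ has no zero in $J$, and we may assume $h>0$. The eigenvalues of $Y_n$ are then positive, so they cluster at $1$. Their reciprocals are the eigenvalues of $h(A_n)^{-1/2}P_nh(A_n)^{-1/2}$, and this matrix is therefore $\approx I_n$. Hence $P_n\approx h(A_n)$, and Theorem \ref{thm:main} gives (iii).
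\end{proof}

\begin{remark}
Suppose that $f\in\VMO$, that $h\in C(J)$ is real, and that $\|h(T_n)^{-1}\|_2$ is uniformly bounded. This includes the setting of the clustering result in \cite{Hon}. Then (ii) holds by Corollary \ref{cor:vmo} and Lemma \ref{lem:calc}. So $h$ has no zero in $J$, and $h(A_n)$ is definite for every $n$.
\end{remark}

Our last result in this section bounds the rank in \eqref{eq:main}. Let $\|\cdot\|_{S_p}$ be the Schatten norm, $1<p<\infty$. Potapov and Sukochev \cite{PS} proved that there is a constant $\kappa_p$ such that
\[
\|h(X)-h(Y)\|_{S_p}\le\kappa_pL\|X-Y\|_{S_p}
\]
for all Hermitian $X,Y$ and all $h$ with Lipschitz constant $L$. By Peller's theorem \cite{Peller}, $\|H(f)\|_{S_p}$ is finite exactly when $f$ is in the Besov class $B_p^{1/p}$.

\begin{theorem}\label{thm:schatten}
Let $f\in L^\infty$ be real with $f_{\min}>0$, let $1<p<\infty$, and let $h\in C(J)$. If $h$ has Lipschitz constant $L$ and $f\in B_p^{1/p}$, then for all $n$,
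\[
\|h(T_n)-h(A_n)\|_{S_p}\le B:=4\kappa_pL\frac{f_{\max}}{f_{\min}}\|H(f)\|_{S_p}.
\]
Hence \eqref{eq:main} holds for all $n$ with $M\le(B/\epsilon)^p$. Conversely, if $h$ is real and $|h(s)-h(t)|\ge\ell|s-t|$ on $J$ with $\ell>0$, then
\[
\|H(f)\|_{S_p}\le2\kappa_p\ell^{-1}\liminf_{n\to\infty}\|h(T_n)-h(A_n)\|_{S_p}.
\]
\end{theorem}

\begin{proof}
Let $D_n=A_n-c(A_n)$. Then $c(D_n^2)=c(A_n^2)-c(A_n)^2$, so
\[
T_n-A_n=c(D_n^2)c(A_n)^{-1}-D_n.
\]
By \eqref{eq:avg}, $c$ is a contraction in $S_p$, and $\|D_n\|_2\le f_{\max}-f_{\min}$. Therefore $\|T_n-A_n\|_{S_p}\le(f_{\max}/f_{\min})\|D_n\|_{S_p}$. Lemma \ref{lem:hankel} and \cite{PS} give the first bound, and at most $(B/\epsilon)^p$ singular values can exceed $\epsilon$.

For the converse, $D_n=(A_n-T_n)-c(A_n-T_n)$ gives $\|D_n\|_{S_p}\le2\|A_n-T_n\|_{S_p}$. With $m=j+k+1<n$, the $(j,n-1-k)$ entry of $-D_n$ is $(1-m/n)(a_m-a_{m-n})$, which tends to $a_m$. So $\|H(f)\|_{S_p}\le\liminf\|D_n\|_{S_p}$. It remains to apply \cite{PS} to the inverse function of $h$.
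\end{proof}

\section{Extension to indefinite functions of Toeplitz matrices}\label{sec:indef}

In this section $f\in\VMO\cap L^\infty$, and $h\in C(J)$ is real and may vanish. Let $P_n$ be $|h(T_n)|$ with its zero eigenvalues, if there are any, replaced by $1$. Let $Q_n$ be the Hermitian unitary circulant with eigenvalues $\operatorname{sign}h(\tau_j)$, where $\operatorname{sign}0=1$. We seek the relations
\begin{equation}\label{eq:goal}
P_n^{-1}h(A_n)\approx Q_n,\qquad P_n^{-1/2}h(A_n)P_n^{-1/2}\approx Q_n .
\end{equation}
By Lemma \ref{lem:calc}(c), the second implies that $P_n^{-1}h(A_n)$ has clustered spectra around $\pm1$. If $h$ has no zero in $J$, both follow from Corollary \ref{cor:vmo}. Otherwise $P_n^{-1}$ can amplify the small norm term in \eqref{eq:main}, and we need a weighted decomposition.

Let $\Xi$ be a nonempty finite subset of the circle, and put $d_j=\operatorname{dist}(x_j,\Xi)$. Let $U$ be a union of short disjoint closed arcs centred at the points of $\Xi$, and suppose that $f$ is $C^\infty$ near $U$. Below, $\gamma$ and $C$ denote positive constants independent of $n$ and $j$, which may change from line to line.

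If $\varphi$ is bounded, and $C^2$ near $U$, then $\sigma_n\varphi=\varphi+\mathcal O(1/n)$ uniformly on $U$. Indeed, the Fej\'er kernel is even and at most $\pi^2/(ny^2)$, while $\varphi(x+y)+\varphi(x-y)-2\varphi(x)=\mathcal O(y^2)$. Thus \eqref{eq:sandwich} gives
\begin{equation}\label{eq:tau}
\tau_j=f(x_j)+\mathcal O(1/n)\qquad(x_j\in U).
\end{equation}
Let $F_n$ be the circulant with eigenvalues $f(x_j)$ for $x_j\in U$ and $\tau_j$ otherwise. The next proof divides out zeros by a trigonometric polynomial, a device familiar from band preconditioning \cite{RChan}.

\begin{lemma}\label{lem:weighted}
In this setting, let $h$ be $C^\infty$ near $f(\Xi)$ in $J$. Suppose that, for some $K>0$, $|h(\tau_j)|\ge\gamma d_j^K$ for all but boundedly many $j$. Then
\[
P_n^{-1}h(A_n)\approx P_n^{-1}h(F_n)\approx P_n^{-1/2}h(A_n)P_n^{-1/2}.
\]
\end{lemma}

\begin{proof}
We drop the subscript $n$ where possible. Write $X\doteq Y$ if $X-Y$ has bounded rank. This relation survives multiplication by arbitrary matrices.

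Let $\theta(x)=\prod_{\xi\in\Xi}(1-\cos(x-\xi))$. Let $\Theta$ be the circulant with eigenvalues $\theta(x_j)$, with zeros replaced by $1$. For a trigonometric polynomial $q$, the circulant $C[q]$ with eigenvalues $q(x_j)$ differs from $A_n(q)$ only in two corners of fixed size. So Theorem \ref{thm:classical}(b) gives
\begin{equation}\label{eq:commute}
A_n(\varphi)\Theta\doteq A_n(\varphi\theta)\doteq\Theta A_n(\varphi)
\end{equation}
for all real $\varphi\in L^\infty$. Put $V=A-F$. Corollary \ref{cor:vmo} and \eqref{eq:tau} give $V\approx0$.

\emph{Step 1: $V\Theta^{-N}\approx0$ for every integer $N\ge1$.} Choose a real trigonometric polynomial $q$ such that $f-q$ vanishes to order at least $2N$ on $\Xi$. The function $f_1=(f-q)/\theta^N$ is smooth near $U$. Away from $\Xi$ it is a bounded $\VMO$ function times a smooth function. Hence $f_1\in\VMO\cap L^\infty$.

Let $\Pi$ be the orthogonal projection onto $\operatorname{span}\{\mathbf u_j:x_j\in U\}$. Let $G$ be the circulant with eigenvalues $f_1(x_j)$ for $x_j\in U$ and $0$ otherwise. Then
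\[
A\doteq C[q]+A_n(f_1)\Theta^N,\qquad F\Pi\doteq C[q]\Pi+G\Theta^N.
\]
By Lemma \ref{lem:hankel},
\[
V\Theta^{-N}\Pi\doteq A_n(f_1)\Pi-G\approx c(A_n(f_1))\Pi-G,
\]
and the last matrix has norm $\mathcal O(1/n)$. Also $V\Theta^{-N}(I-\Pi)\approx0$, because $\Theta^{-N}(I-\Pi)$ is uniformly bounded.

\emph{Step 2: polynomials.} Let $r$ be a polynomial and $X=r(A)-r(F)$. We have $A^k-F^k=\sum_{i<k}A^iVF^{k-1-i}$, and $F$ commutes with $\Theta$. So Step 1 gives $X\Theta^{-N}\approx0$ for every $N$. By \eqref{eq:commute}, $\Theta X\doteq X\Theta$, and hence
\[
\Theta^{-N}X\Theta^{-N}\doteq X\Theta^{-2N}\approx0.
\]

\emph{Step 3: the function $h$.} Fix $N\ge K/2$ and put $w(t)=\prod_{\xi\in\Xi}(t-f(\xi))^{2N}$. Since $w\circ f=\mathcal O(\theta^N)$ on $U$, the Hermitian circulant $W=w(F)\Theta^{-N}$ is uniformly bounded. By Step 2, $w(A)\Theta^{-N}\approx W$. Hermite interpolation gives $h=r+w^2h_1$, with $r$ a polynomial and $h_1\in C(J)$. By Lemma \ref{lem:calc}(a) and (b),
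\[
\Theta^{-N}w(A)h_1(A)w(A)\Theta^{-N}\approx Wh_1(F)W=\Theta^{-N}(w^2h_1)(F)\Theta^{-N}.
\]
Together with Step 2 for $r$, this yields
\[
\Theta^{-N}(h(A)-h(F))\Theta^{-N}\approx0.
\]

Finally, $\theta(x_j)\le Cd_j^2$. By hypothesis, $P^{-1}\Theta^N$ and $P^{-1/2}\Theta^N$ therefore differ from uniformly bounded matrices by bounded rank. Multiply the last display on the left by $P^{-1}\Theta^N$ and on the right by $\Theta^N$, or on both sides by $P^{-1/2}\Theta^N$. Lemma \ref{lem:calc}(a) gives the two assertions.
\end{proof}

In both theorems below, $\Xi$ is the zero set of $h\circ f$. At each $\xi\in\Xi$, with $t_0=f(\xi)$, the function $f-t_0$ will vanish to a finite order $k$, and $h$ will vanish at $t_0$ to a finite order $m$. We take the arc around $\xi$ so short that $|f^{(k)}|\ge\gamma$ on it, and $h(t)/(t-t_0)^m$ is smooth and nonzero near its image under $f$. For nodes $x_j\ne\xi$ in this arc, $|f(x_j)-t_0|\ge\gamma d_j^k$, and \eqref{eq:tau} gives
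\begin{equation}\label{eq:ratio}
\frac{h(\tau_j)}{h(f(x_j))}=(1+\eta_j)^m\big(1+\mathcal O(1/n)\big),\qquad\eta_j=\frac{\tau_j-f(x_j)}{f(x_j)-t_0}.
\end{equation}

\begin{lemma}\label{lem:finish}
In this setting, \eqref{eq:goal} holds provided that
\begin{enumerate}
\item[(a)] $|h(\tau_j)|\ge\gamma$ for all but boundedly many $x_j\notin U$, and
\item[(b)] $|\eta_j|\le C/(nd_j)$ whenever $x_j\in U$ and $nd_j\ge1$.
\end{enumerate}
\end{lemma}

\begin{proof}
For each $L$, only boundedly many nodes satisfy $nd_j\le L$. So for each $\epsilon>0$, the ratio \eqref{eq:ratio} is within $\epsilon$ of $1$ at all but boundedly many nodes of $U$. With (a), this gives $P_n^{-1}h(F_n)\approx Q_n$. It also gives the lower bound required in Lemma \ref{lem:weighted}, since $|h(f(x_j))|\ge\gamma d_j^{km}$ on the arc around $\xi$.
\end{proof}

Call $t\in J$ a \emph{regular value} of $f$ if there is a nonempty finite set $\Xi_t$ with two properties. First, $f$ is $C^\infty$ near each $\xi\in\Xi_t$, with $f(\xi)=t$ and $f'(\xi)\ne0$. Second, $|f-t|$ is essentially bounded away from zero outside every neighbourhood of $\Xi_t$.

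\begin{theorem}\label{thm:regular}
Let $f\in\VMO\cap L^\infty$ be real with $f_{\min}>0$. Let $h\in C(J)$ be real with finitely many zeros. Suppose that $h$ is $C^\infty$ near each zero, and that each zero has finite order and is a regular value of $f$. Then \eqref{eq:goal} holds. In particular, $P_n^{-1}h(A_n)$ has clustered spectra around $\pm1$.
\end{theorem}

\begin{proof}
We may assume that $h$ has a zero. Let $\Xi$ be the union of the sets $\Xi_t$ over the zeros $t$ of $h$. Here $k=1$, so \eqref{eq:tau} gives condition (b) of Lemma \ref{lem:finish}. For (a), let $t$ be a zero of $h$. Since $f$ and $(f-t)^2$ are in $\VMO$,
\[
(T_n-tI_n)^2\approx(A_n-tI_n)^2\approx A_n((f-t)^2)\approx c\big(A_n((f-t)^2)\big).
\]
The eigenvalues of the last matrix are $\sigma_n((f-t)^2)(x_j)$. They are at least $\gamma$ for $x_j\notin U$ and large $n$, because $(f-t)^2$ is bounded below outside a smaller neighbourhood of $\Xi_t$. The first and last matrices are both circulant. Hence $(\tau_j-t)^2\ge\gamma/2$ for all but boundedly many $x_j\notin U$. This holds for every zero $t$, and (a) follows.
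\end{proof}

For smooth data we can also decide what happens at critical values. Define
\[
\Lambda\varphi(x)=\sum_{l\in\mathbb Z}|l|\hat\varphi_le^{\mathbf ilx}=\frac1{2\pi}\,\mathrm{p.v.}\!\int_{-\pi}^{\pi}\frac{\varphi(x)-\varphi(y)}{1-\cos(x-y)}\,dy .
\]

\begin{theorem}\label{thm:smooth}
Let $f$ be positive and $C^\infty$ on the circle, let $h\in C^\infty(J)$ be real, and suppose that all zeros of $h\circ f$ have finite order. Then $P_n^{-1}h(A_n)$ has clustered spectra around $\pm1$ if and only if
\begin{equation}\label{eq:criterion}
\Lambda(f^2)(x)=\mathcal O(|f'(x)|)\quad\text{near every zero of }h\circ f.
\end{equation}
If \eqref{eq:criterion} holds, so does \eqref{eq:goal}. If it fails, then for some $\gamma>0$ and all large $n$, at least $\gamma\sqrt n$ eigenvalues of $P_n^{-1}h(A_n)$ lie in $[-\frac12,\frac12]$.
\end{theorem}

\begin{proof}
The zero set $\Xi$ of $h\circ f$ is finite, and we may assume that it is nonempty. We first expand $\tau_j$. The set $\{0,s,r+s\}$ has diameter $(|r|+|s|+|r+s|)/2$. Counting its translates in $\{0,\dots,n-1\}$ gives
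\[
\mathbf u_j^*A_n^2\mathbf u_j=\sum_{r,s\in\mathbb Z}\Big(1-\frac{|r|+|s|+|r+s|}{2n}\Big)_{+}a_ra_se^{\mathbf i(r+s)x_j}.
\]
The $a_r$ decay faster than any power. So, with all functions evaluated at $x_j$ and for every $L$,
\begin{align*}
\mathbf u_j^*A_n^2\mathbf u_j&=f^2-\frac{f\Lambda f}{n}-\frac{\Lambda(f^2)}{2n}+\mathcal O(n^{-L}),\\
\mathbf u_j^*A_n\mathbf u_j&=f-\frac{\Lambda f}n+\mathcal O(n^{-L}).
\end{align*}
Dividing, we obtain, for large $n$ and uniformly in $j$,
\begin{equation}\label{eq:expansion}
\tau_j=f_n(x_j)+\mathcal O(n^{-L}),\qquad f_n=f-\frac{\Lambda(f^2)}{2(nf-\Lambda f)}.
\end{equation}
In particular, condition (a) of Lemma \ref{lem:finish} holds.

Let $q\in\{0,1,\dots,\infty\}$ be the order to which $\Lambda(f^2)$ vanishes at $\xi\in\Xi$. Then \eqref{eq:criterion} says that $q\ge k-1$ at every $\xi$. In that case, for $nd_j\ge1$,
\[
|\eta_j|\le C\,\frac{d_j^{k-1}/n+n^{-k}}{d_j^k}\le\frac{2C}{nd_j},
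\]
and Lemma \ref{lem:finish} gives \eqref{eq:goal}.

For the converse, we first check that Lemma \ref{lem:weighted} still applies. On the arc around any $\xi\in\Xi$, we have $|f_n^{(k)}|\ge\gamma$ for large $n$. So the divided difference of $f_n-t_0$ at any $k+1$ nodes of this arc has modulus at least $\gamma/k!$. Its modulus is also at most $(k+1)(n/2\pi)^k$ times the largest value of $|f_n-t_0|$ at those nodes. By \eqref{eq:expansion}, it follows that $|\tau_j-t_0|\ge\gamma n^{-k}$ at all but $k$ nodes of the arc.

If $d_j\ge C_0n^{-1/k}$ with $C_0$ large, then $|\tau_j-t_0|\ge\gamma d_j^k$ by \eqref{eq:tau}. If $d_j<C_0n^{-1/k}$, then $n^{-k}\ge(d_j/C_0)^{k^2}$. Hence $|h(\tau_j)|\ge\gamma d_j^{mk^2}$ at all but $k$ nodes of the arc. Lemma \ref{lem:weighted} now gives
\begin{equation}\label{eq:model}
P_n^{-1/2}h(A_n)P_n^{-1/2}\approx P_n^{-1}h(F_n).
\end{equation}

Suppose that $q\le k-2$ at some $\xi$, and put $\delta_n=n^{-1/(k-q)}\ge n^{-1/2}$. For nodes $x_j=\xi+\delta_ny$, expansion \eqref{eq:expansion} gives $\eta_j=by^{q-k}+o(1)$ with a constant $b\ne0$. This is uniform for $y$ in compact subsets of $(0,\infty)$. Fix an interval $[y_0,2y_0]$, $y_0>0$, on which $|b|y^{q-k}\ge5$. It accounts for at least $\gamma n\delta_n\ge\gamma\sqrt n$ nodes. By \eqref{eq:ratio}, the corresponding eigenvalues of $P_n^{-1}h(F_n)$ have modulus at most $1/3$ for large $n$. The last assertion of the theorem follows from \eqref{eq:model} and Lemma \ref{lem:calc}(c), and it rules out clustering.
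\end{proof}

\begin{remark}
At a global maximum or minimum of a nonconstant $f$, the integral formula shows that $\Lambda(f^2)\ne0$. Under the hypotheses of Theorem \ref{thm:smooth}, clustering therefore fails whenever $h$ vanishes at $f_{\min}$ or $f_{\max}$.
\end{remark}

\section{Examples}

The following examples are consequences of the theorems above and involve no numerical computation.

\textbf{Example 5.1.} The function $f(x)=2+\sin(\log\log(10/|x|))$, $|x|\le\pi$, is in $\VMO$ but does not agree almost everywhere with a continuous function. By Corollary \ref{cor:vmo}, \eqref{eq:main} holds for every $h\in C([1,3])$, including $e^z$, $\sqrt z$, and $\log z$.

\textbf{Example 5.2.} Let $f=1$ on $(-\pi,0)$ and $f(x)=2+\sin x$ on $(0,\pi)$. The jump intervals are the subintervals of $[1,2]$. So \eqref{eq:main} holds for $h(z)=\max(z,2)$, although it fails for $h(z)=z$. For $h(z)=1+(z-\frac32)^2$ no circulant gives the decomposition, even though $h\circ f$ is continuous. Thus condition (iv) of Theorem \ref{thm:main} cannot be replaced by $h\circ f\in\VMO$.

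\textbf{Example 5.3.} Let $f(x)=4+3\cos x$ and $h(z)=\cos z$. The zeros of $h$ in $J=[1,7]$ are the regular values $\pi/2$ and $3\pi/2$. The matrix $\cos A_n$ is indefinite for large $n$. By Corollary \ref{cor:bounded}, no positive definite circulants with uniformly bounded inverses cluster its spectrum around $\pm1$. By Theorem \ref{thm:regular}, the matrices $P_n$ obtained from $|\cos T_n|$ do.

\textbf{Example 5.4.} For $f(x)=2+\cos x$ and $h(z)=z-1$, we have $f'(\pi)=0$ and $\Lambda(f^2)(\pi)=-3$. Theorem \ref{thm:smooth} gives at least $\gamma\sqrt n$ outliers. Now let $f(x)=(8+2\cos x-\cos2x)^{1/2}$ and $h(z)=z-3$. Then $h\circ f$ has simple zeros at $\pm\pi/2$ and a double zero at $0$. Since $\Lambda(f^2)=2\cos x-2\cos2x$ vanishes at $0$, the spectra are clustered around $\pm1$, although $3$ is a critical value of $f$.

\section{Conclusions}

For bounded $f$ with $f_{\min}>0$ and continuous $h$, the decomposition \eqref{eq:main} holds exactly when $h$ is constant on the jump intervals of $f$. In this sense $h(T_n)$ and $h(c(A_n))$ succeed whenever any circulant does. When $h$ has zeros, we have proved clustering around $\pm1$ under the local conditions of Theorem \ref{thm:regular}, and we have characterised it for smooth data with zeros of finite order.

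We have not characterised clustering for nonsmooth data when $h$ has zeros. Strang's preconditioner and multilevel Toeplitz matrices, both also considered in \cite{Hon}, are not treated here.

\end{document}
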